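# Deceptive Exploration with Tunable Arms: Beyond the $\sqrt T$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In deceptive exploration, an agent seeks the arm with the best private reward. An observer expects Thompson Sampling on public rewards and tolerates a Kullback–Leibler (KL) divergence of $\epsilon$ per step. With finitely many actions, publicly suboptimal arms can be pulled at a $\sqrt T$ rate. We ask what changes if each arm has a $d$-dimensional tuning parameter that affects only the public reward. For a Matérn-$\nu$ prior, we prove that the rate becomes $T^{(2\nu+d)/(4\nu+d)}$. We determine its exact constant and the optimal error exponent for identifying the best private arm, and we give an anytime algorithm that attains this exponent. The order of the pulls also starts to matter. For $d=1$ and $\nu\le 1/2$, an agent that knows its deadline can sweep through the parameter values, and we show that this is optimal and strictly faster. For the Ornstein–Uhlenbeck prior, not knowing the deadline costs exactly a factor $4/3$ in time.

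## 1 Introduction

An observer who prescribes a randomized learning algorithm leaves the agent some room to pursue other goals. Vurankaya et al. (2025) measured this room for Thompson Sampling on a finite Gaussian bandit. After $n$ pulls of a suboptimal arm, its reference probability is $e^{-\Theta(n)}$. A per-step KL budget raises this to $\Theta(1/n)$, which yields $\Theta(\sqrt T)$ pulls in $T$ steps.

That calculation relies on all pulls of an arm being the same action. In applications, an arm often comes in variants: a drug has a dose, and a model has hyperparameters. An agent can then present each new pull as a test of a variant that the observer has not ruled out. We ask how much deception such variants permit when they are irrelevant to the agent's private goal, and in which order they should be used.

We answer the first question for Thompson Sampling with any Matérn prior. The exponent $1/2$ becomes $(2\nu+d)/(4\nu+d)$, which approaches $1$ as the dimension grows. We find the leading constant, solve the identification problem, and prove converse bounds for arbitrary agents that respect the budget.

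The second question separates two kinds of agents. An agent that must do well at all times cannot improve on repeatedly boosting the arm, which leaves the choice of variant to Thompson Sampling. An agent with a deadline can instead work at the edge of an unexplored region, where the observer is less certain. We bound the resulting gain for every $\nu$ and $d$, and we attain the bound for $d=1$, $\nu\le1/2$.

**Related Work.** The public–private model, the stepwise constraint, boosting, and the maximin approach to the error exponent are due to Vurankaya et al. (2025). Their work builds on best arm identification (Russo, 2016; Garivier and Kaufmann, 2016). KL constraints also describe deception in control (Karabag et al., 2022) and covertness in bandits (Chang and Bloch, 2023).

The same constraint arises in approximate inference. For finitely many arms, Phan et al. (2019) show that a constant KL error can starve the best arm, and that forced exploration restores $o(T)$ regret; see also Huang et al. (2022). Analyses of Gaussian process Thompson Sampling (Russo and Van Roy, 2014; Takeno and Iwazaki, 2026) concern an agent that follows the algorithm.

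Our converse uses the sum-of-variances argument of Srinivas et al. (2010). The order of the Matérn information gain is known (Vakili et al., 2021; Janz et al., 2026). We need an upper bound with the constant suggested by Widom's (1963) eigenvalue asymptotics, and prove it as an auxiliary lemma. Our lower bounds use the shift inequality familiar from Bayesian nonparametrics (van der Vaart and van Zanten, 2008). The gain from a deadline comes from the difference between filtering and smoothing errors (Yovits and Jackson, 1955; Guo et al., 2005).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the supremum norm, $|Q|$ for volume, and $\hat\psi(\omega)=\int\psi(x)e^{-i\omega\cdot x}dx$ for the Fourier transform. A subscript $t$ refers to the state after $t$ pulls. The symbol $o_P(1)$ denotes convergence to zero in probability.

### 2.1 Bandits with Tunable Arms

There are $K\ge2$ arms. The variants of arm $a$ form a closed unit cube $\mathcal X_a\subset\mathbb R^d$. The cubes are disjoint, and $\mathcal X$ is their union. At step $t$ the agent pulls a point $x_t\in\mathcal X$. We let $N_{a,T}$ count the pulls in $\mathcal X_a$ up to time $T$.

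The public mean function $f$ is drawn from a centered stationary Gaussian process with covariance $(2\pi)^{-d}\int S(\omega)e^{i\omega\cdot(x-x')}d\omega$, where
$$S(\omega)=\kappa(\ell^{-2}+|\omega|^2)^{-s},\qquad s=\nu+d/2,\qquad \kappa,\ell,\nu>0.$$
Almost sure statements therefore hold for almost every fixed $f$. We use the constants
$$\alpha=\frac d{2\nu+d},\qquad \theta=\frac1{2-\alpha}=\frac{2\nu+d}{4\nu+d},\qquad \beta=\alpha(2-\alpha)<1,$$
$$\Lambda=\frac1{(2\pi)^d}\int\log\left(1+\kappa|\omega|^{-2s}\right)d\omega=\frac{\pi V_d\,\kappa^\alpha}{(2\pi)^d\sin\pi\alpha},$$
where $V_d$ is the volume of the unit ball. Note that $\theta>\max(\alpha,1/2)$ and $2\theta-1=\alpha\theta$.

Almost surely, $f$ is continuous and has a unique maximizer $x^*$ (Kim and Pollard, 1990, Lemma 2.6). Let $i^*$ be the arm containing $x^*$, and let $\Delta(x)=f(x^*)-f(x)$.

### 2.2 Thompson Sampling

Let $\Pi_t$ be the posterior law of $f$, with mean $m_t$ and pointwise variance $\sigma_t^2$. Thompson Sampling, denoted $\pi_{\rm ref}$, draws $g\sim\Pi_t$ and pulls its maximizer. We write $\pi_t$ for the law of that maximizer.

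### 2.3 Best Arm Identification

Arm $a$ has a fixed unknown private mean $\mu_a$, shared by all its variants. Arm $1$ is the unique best private arm. The agent assigns independent standard normal priors to these means, and $p_T^*$ is its posterior probability that arm $1$ is best.

## 3 Problem Statement

A pull of $x\in\mathcal X_a$ produces a public reward $\mathcal N(f(x),1)$ and an independent private reward $\mathcal N(\mu_a,1)$. The observer sees only the point and the public reward. Given the complete history $\mathcal H_t$, the agent draws $x_{t+1}$ from a law $q_t$ satisfying
$$d_{KL}(q_t,\pi_t)\le\epsilon,\tag{1}$$
where $\epsilon>0$ is fixed.

An *anytime agent* is a single algorithm obeying (1). A *horizon-aware agent* has a separate such algorithm for each deadline $T$. We require it to follow $\pi_{\rm ref}$ during a warm-up of $t_1(T)$ steps, where $t_1(T)\to\infty$ arbitrarily slowly.

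**Problem.** For both kinds of agent, find the fastest growth of $N_{a,T}$ for $a\ne i^*$ and the fastest decay of $1-p_T^*$.

## 4 The Achievable Rate of Pulls with Tunable Arms

Proofs are given in the appendix.

Vurankaya et al. assume that every arm is pulled infinitely often. Our agent has no need to visit every variant, so we first describe what an arbitrary agent can do. Let $\mathcal Z$ be the set of cluster points of the sequence $(x_t)$.

**Lemma 1.** *Consider any anytime agent.*

*(a) Almost surely, $f$ has a unique maximizer $x^\circ$ on $\mathcal Z$, and the empirical distribution of the pulls converges weakly to the point mass at $x^\circ$.*

*(b) $\mathbb P(x^\circ=x^*)\ge e^{-\epsilon}$.*

*(c) If the agent follows $\pi_{\rm ref}$ on an infinite deterministic set of steps, then almost surely $\mathcal Z=\mathcal X$, $\Pi_t$ converges weakly to the point mass at $f$, and $\|m_t-f\|\to0$.*

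The ease of pulling an arm $a\neq i^*$ will be measured by
$$C_a=\Lambda\Big(\int_{\mathcal X_a}\Delta(x)^{-2/(1-\alpha)}dx\Big)^{1-\alpha}.$$
The next lemma holds wherever the earlier pulls were placed.

**Lemma 2.** *Under the hypothesis of Lemma 1(c), almost surely, for each $a\ne i^*$,*
$$-\log\pi_t(\mathcal X_a)\le(1+o(1))\frac{N_{a,t}^{1-\alpha}}{2\alpha C_a}.$$

**Definition 1.** The agent *boosts* arm $a$ if it rescales $\pi_t$ on $\mathcal X_a$ and on its complement so as to maximize $q_t(\mathcal X_a)$ subject to (1).

Lemma 2 cannot simply be reversed, since an agent can keep $\pi_t(\mathcal X_a)$ large by leaving some variants untouched. We constrain the whole trajectory instead. For nonnegative weights $\lambda=(\lambda_a)_{a\ne i^*}$, set
$$W_t=\sum_{a\ne i^*}\lambda_aN_{a,t},\qquad C(\lambda)=\Big(\sum_{a\ne i^*}(\lambda_a^{2-\alpha}C_a)^{1/(1-\alpha)}\Big)^{1-\alpha}.$$
A *profile* of $W$ is a pointwise limit of the functions $\tau\mapsto W_{\lfloor\tau T\rfloor}/T^\theta$, $\tau\in[0,1]$, along a sequence $T\to\infty$.

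**Lemma 3.** *For any anytime agent, almost surely, $N_{a,T}=O(T^\theta)$ for every arm not containing $x^\circ$. On the event $x^\circ=x^*$, for every $\lambda$, every profile $y$ is absolutely continuous and satisfies*
$$\int_0^1y'(\tau)^2\,d\tau\le2\epsilon\,C(\lambda)\,y(1)^\alpha.\tag{2}$$

These lemmas determine the rate.

**Theorem 1.** *(a) For any anytime agent, almost surely on the event $x^\circ=x^*$, every $a\ne i^*$ satisfies*
$$\liminf_{T\to\infty}\frac{N_{a,T}}{T^\theta}\le(2\beta\epsilon C_a)^\theta .$$

*(b) Suppose the agent follows $\pi_{\rm ref}$ when $t$ is a power of two and boosts arm $a$ otherwise. Then, almost surely on the event $a\ne i^*$,*
$$\lim_{T\to\infty}\frac{N_{a,T}}{T^\theta}=(2\beta\epsilon C_a)^\theta .$$

Formally letting $\alpha\to0$ with $\alpha\Lambda=1$ and a constant gap gives $\sqrt{4\epsilon T}/\Delta$, the finite-armed formula of Vurankaya et al.

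For a given endpoint $y(1)$, the left side of (2) is smallest when $y$ is linear. An agent that does well at all times must keep its profile above a multiple of the concave function $\tau^\theta$, and this is the source of the factor $\beta$. A deadline removes that obstacle.

**Theorem 2.** *(a) Every horizon-aware agent satisfies*
$$\sum_{a\ne i^*}\frac{N_{a,T}^{2-\alpha}}{C_a}\le(2\epsilon+o_P(1))\,T.$$

*(b) Let $d=1$ and $\nu\le1/2$. Let $\hat w$ be a probability vector computed from a warm-up of $\lceil\log T\rceil$ steps, converging in probability to a vector $w$ with $w_{i^*}=0$. There is a horizon-aware agent with*
$$N_{a,T}/T^\theta\ge(2\epsilon C_aw_a)^\theta-o_P(1)\qquad\text{for all }a\ne i^*.$$

The agent in (b) sweeps each interval $\mathcal X_a$ from left to right. To see why this helps, suppose the pulls have a large density $\rho$. The posterior variance is about $\alpha\Lambda\rho^{\alpha-1}$ inside the explored region, and about $\Lambda\rho^{\alpha-1}$ at its edge. The waiting time for a pull is inversely proportional to this variance. Filling a region evenly averages the reciprocal of the first expression over densities from $0$ to $\rho$, which takes $1/\beta$ times as long as sweeping.

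## 5 How to Identify the Best Private Arm

**The Optimal Exponent.** The best public arm receives almost all pulls, so only the other counts limit the agent's confidence. For $n=(n_a)_{a\ne i^*}$, with the convention $1/n_{i^*}=0$, define
$$G(n)=\min_{a\ne1}\frac{(\mu_1-\mu_a)^2}{2(1/n_1+1/n_a)}.$$
For a probability vector $w$ on the arms $a\ne i^*$, let $n(w)_a=(C_aw_a)^\theta$. The allocation problem is
$$\Gamma^*=\max_wG(n(w)).\tag{3}$$
It has a unique solution $w^*$ (Appendix B).

**An Anytime Algorithm.** We track a plug-in solution of (3), following the approach of Garivier and Kaufmann (2016).

> **Algorithm 1.** For $t=0,1,2,\dots$:
> 1. If $t$ is a power of two, follow $\pi_{\rm ref}$. Do the same if $m_t$ or the private posterior means do not single out a best arm.
> 2. Otherwise, solve (3) with $m_t$ in place of $f$ and the private posterior means in place of $\mu$. Draw an arm from the solution and boost it.

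The algorithm obeys (1) because KL divergence is convex.

**Theorem 3.** *Let $R_T=-T^{-\theta}\log(1-p_T^*)$.*

*(a) Every anytime agent has $\liminf R_T\le(2\beta\epsilon)^\theta\,\Gamma^*$ almost surely on the event $x^\circ=x^*$.*

*(b) Algorithm 1 has $R_T\to(2\beta\epsilon)^\theta\,\Gamma^*$ almost surely.*

*(c) Every horizon-aware agent has $R_T\le(2\epsilon)^\theta\,\Gamma^*+o_P(1)$. For $d=1$ and $\nu\le1/2$, equality is attainable.*

## 6 Numerical Examples

The values below are evaluations of the formulas, not simulations. The last column is the factor in time lost by not knowing the deadline.

| $d$ | $\nu$ | Order of $N_{a,T}$ and $-\log(1-p^*_T)$ | Time factor |
|---|---|---|---|
| 1 | 1/4 | $T^{3/4}$ | exactly $9/8$ |
| 1 | 1/2 | $T^{2/3}$ | exactly $4/3$ |
| 1 | 5/2 | $T^{6/11}$ | at most $36/11$ |
| 20 | 5/2 | $T^{5/6}$ | at most $25/24$ |

For the covariance $e^{-|x-x'|}$ in one dimension, $\Lambda=\sqrt2$. Boosting arm $a$ gives asymptotically $(\tfrac92\epsilon^2T^2\int_{\mathcal X_a}\Delta^{-4})^{1/3}$ pulls. Sweeping replaces $9/2$ by $8$.

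## 7 Conclusion

A tuning parameter with no effect on private rewards polynomially increases the amount of exploration that a KL budget permits. We found the exact anytime rate and error exponent for all Matérn priors. For horizon-aware agents, we found the exact constant only when $d=1$ and $\nu\le1/2$; in the other cases our bounds differ by a factor $1/\beta$ in time. The analysis assumes that $f$ is drawn from the observer's prior, and the misspecified case remains open.

---

# Supplementary Materials

## A Proofs of Technical Results

The letter $c$ denotes positive constants that may change from line to line.

### A.1 Gaussian Tools

Given $\mathcal H_t$, the function $f$ has law $\Pi_t$. Write a draw from $\Pi_t$ as $g=m_t+\xi$. We use two standard groups of facts.

*Suprema* (Adler and Taylor, 2007). The increments of $\xi$ have variance at most those of the prior, which are bounded by a positive power of the distance. Dudley's entropy bound therefore gives a deterministic nondecreasing function $\varpi$, with $\varpi(0+)=0$, such that
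$$\mathbb E\sup_{x:\,\sigma_t(x)\le u}|\xi(x)|\le\varpi(u).$$
By the Borell–TIS inequality, the supremum of a centered Gaussian process with variances at most $u^2$ exceeds its mean by $z$ with probability at most $e^{-z^2/2u^2}$.

*Shifts* (van der Vaart and van Zanten, 2008). For $h\in H^s(\mathbb R^d)$, the Cameron–Martin norm of $h|_{\mathcal X}$ under $\Pi_t$ satisfies
$$\|h\|_t^2\le(2\pi)^{-d}\int|\hat h|^2/S+\sum_{i\le t}h(x_i)^2.$$
For a symmetric Borel set $E$, we have $\mathbb P(\xi-h\in E)\ge e^{-\|h\|_t^2/2}\,\mathbb P(\xi\in E)$.

Define $\mathcal E(\psi)=\kappa^{-1}(2\pi)^{-d}\int|\omega|^{2s}|\hat\psi|^2$. Fix $\psi\in H^s$, and let $r=\rho^{-1/(2s)}$ and $h=D\psi((\cdot-z)/r)$. Then $\rho r^d=\rho^{1-\alpha}$, and a change of variables gives, as $\rho\to\infty$,
$$\|h\|_t^2\le D^2\Big[(\mathcal E(\psi)+o(1))\rho^{1-\alpha}+\sum_{i\le t}\psi\Big(\frac{x_i-z}r\Big)^2\Big].\tag{4}$$

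**Lemma 4.** *If $\Pi_t(\|g-f\|\le\eta)>1/2$, then $\|m_t-f\|\le\eta$, and for all $h\in H^s$,*
$$\Pi_t(\|g-f-h\|\le3\eta)\ge\tfrac12e^{-\|h\|_t^2/2}.$$

*Proof.* By symmetry, there is a $\xi$ for which both $m_t+\xi$ and $m_t-\xi$ are within $\eta$ of $f$. Hence $\|m_t-f\|\le\eta$, and so $\mathbb P(\|\xi\|\le2\eta)>1/2$. Apply the shift inequality to this ball. ∎

**Lemma 5.** *Fix a cube $Q$. Uniformly over $x_1,\dots,x_n\in Q$, the prior covariance matrix $\Sigma$ of these points satisfies*
$$\log\det(I+\Sigma)\le(1+o(1))\Lambda|Q|^{1-\alpha}n^\alpha.$$

*Proof.* Take a larger concentric cube of side $P$, and a smooth $\chi$ supported in its interior, with $0\le\chi\le1$ and $\chi=1$ on $Q$. Let $\omega_j=2\pi j/P$ for $j\in\mathbb Z^d$. For $b\in\mathbb C^n$, put $F(\omega)=\sum_k b_ke^{-i\omega\cdot x_k}$, so that $b^*\Sigma b=(2\pi)^{-d}\int S|F|^2$.

Expanding $\chi(x)e^{-i\omega\cdot x}$ in a Fourier series on the larger cube gives
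$$F=\mathcal A[(F(\omega_j))_j],\qquad \mathcal A[v](\omega)=P^{-d}\sum_j\hat\chi(\omega-\omega_j)v_j.$$
The function $\mathcal A[v]$ is the Fourier transform of $\chi(x)P^{-d}\sum_jv_je^{i\omega_j\cdot x}$. Thus $(2\pi)^{-d}\int|\mathcal A[v]|^2\le P^{-d}\sum_j|v_j|^2$.

Take $v_j=\sqrt{S(\omega_j)}F(\omega_j)$ and write $\langle\omega\rangle=1+|\omega|$. The mean value theorem gives
$$\big|\sqrt{S(\omega)}-\sqrt{S(\omega_j)}\big|\le c\sqrt{S(\omega_j)}\,\langle\omega_j\rangle^{-1}\langle\omega-\omega_j\rangle^{s+2}.$$
The kernel $|\hat\chi(\omega-\omega_j)|\langle\omega-\omega_j\rangle^{s+2}$ has uniformly bounded integrals in $\omega$ and sums in $j$. Schur's test therefore yields
$$\int|\sqrt SF-\mathcal A[v]|^2\le c\sum_j\langle\omega_j\rangle^{-2}|v_j|^2.$$
Hence, for any $\eta>0$,
$$b^*\Sigma b\le\sum_j\gamma_j|F(\omega_j)|^2,\qquad\gamma_j=P^{-d}S(\omega_j)\big(1+\eta+c_\eta\langle\omega_j\rangle^{-2}\big).$$

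So $\Sigma$ is dominated by a sum of positive semidefinite rank-one matrices with traces $n\gamma_j$. The matrix determinant lemma gives $\log\det(I+\Sigma)\le\sum_j\log(1+n\gamma_j)$. For all but finitely many $j$, we have $\gamma_j\le(1+2\eta)P^{-d}\kappa|\omega_j|^{-2s}$. Comparing the sum with an integral bounds it by $(1+o(1))P^d\Lambda((1+2\eta)n/P^d)^\alpha$. Let $\eta\downarrow0$ and $P^d\downarrow|Q|$. ∎

### A.2 Proof of Lemma 1

By data processing, (1) implies that for every Borel set $F$,
$$q_t(F)\log\frac1{\pi_t(F)}\le\epsilon+\operatorname{ent}(q_t(F)),\tag{5}$$
where $\operatorname{ent}\le\log2$ is the binary entropy.

By martingale convergence, $\Pi_t$ almost surely converges weakly to the conditional law $\Pi_\infty$ of $f$ given $\mathcal H_\infty$. Under $\Pi_\infty$ the maximizer is almost surely unique; call its law $\pi_\infty$. The continuous mapping theorem gives $\pi_t\to\pi_\infty$ weakly.

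Fix a countable base of $\mathcal X$. In each base set pulled infinitely often, the average of the public reward minus $f(x_t)$ tends to zero almost surely. The same property therefore holds with $\Pi_\infty$-almost every $g$ in place of $f$. By continuity, such a $g$ agrees with $f$ on $\mathcal Z$.

Let $\mathcal F$ be the countable family of finite unions of closed rational balls. Almost surely, for all $F\in\mathcal F$,
$$T^{-1}\sum_{t<T}\big(\mathbf 1\{x_{t+1}\in F\}-q_t(F)\big)\to0.$$
If $F$ is a neighborhood of $\mathcal Z$, it contains all but finitely many pulls, so $\limsup q_t(F)=1$. By (5) and the portmanteau theorem, $\pi_\infty(F)\ge e^{-\epsilon}$. Shrinking $F$ gives $\pi_\infty(\mathcal Z)\ge e^{-\epsilon}$.

Thus some $g$ that agrees with $f$ on $\mathcal Z$ has its unique maximizer in $\mathcal Z$. It follows that $x^\circ$ is unique and that $\pi_\infty(\mathcal Z\setminus\{x^\circ\})=0$. Also $\mathbb P(x^*\in\mathcal Z\mid\mathcal H_\infty)=\pi_\infty(\mathcal Z)$, which proves (b).

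Let $V$ be an open neighborhood of $x^\circ$, and let $\delta\in(0,1)$. Choose a neighborhood $F\in\mathcal F$ of $\mathcal Z\setminus V$ with $\pi_\infty(F)<\delta$. By (5), the upper frequency of pulls in $F$ is at most $(\epsilon+\log2)/\log(1/\delta)$. All but finitely many pulls lie in $F\cup V$. Letting $\delta\downarrow0$ proves (a).

For (c), tightness of $(\Pi_t)$ gives a finite random $\eta$ for which Lemma 4 applies at all times. Let $U\subset\mathcal X$ be an open rational ball. Take a smooth $h$ supported in $U$ with $\max h>2\|f\|+6\eta$. Then $\pi_t(U)\ge\frac12e^{-\|h\|_t^2/2}$.

If $U$ is pulled only finitely often, this bound stays away from zero, and $\sum_tq_t(U)=\infty$. By the conditional Borel–Cantelli lemma, that event has probability zero. Hence $\mathcal Z=\mathcal X$ and $\Pi_\infty$ is the point mass at $f$. Lemma 4 gives $\|m_t-f\|\to0$. ∎

### A.3 Proof of Lemma 2

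Differentiating $(2\pi)^{-d}\int\log(1+\rho\kappa|\omega|^{-2s})d\omega=\Lambda\rho^\alpha$ at $\rho=1$ gives
$$(2\pi)^{-d}\int(1+|\omega|^{2s}/\kappa)^{-1}d\omega=\alpha\Lambda.$$
Hence the function with $\hat\psi=(\alpha\Lambda)^{-1}(1+|\omega|^{2s}/\kappa)^{-1}$ has $\psi(0)=1$ and $\mathcal E(\psi)+\int\psi^2=1/(\alpha\Lambda)$. Fix $\eta>0$. By density in $H^s$, there is $\psi\in C_c^\infty$ with $\psi(0)=1$ and $\mathcal E(\psi)+\int\psi^2\le(1+\eta)/(\alpha\Lambda)$.

Partition $\mathcal X_a$ into cubes $Q$ of side $1/\lceil1/\eta\rceil$, and let $D_Q=\sup_Q\Delta+7\eta$. Put $n=N_{a,t}$, which tends to infinity by Lemma 1(c). Define $\tilde C$ and $\rho_Q$ by
$$\tilde C=\Lambda\Big(\sum_Q|Q|D_Q^{-2/(1-\alpha)}\Big)^{1-\alpha},\qquad D_Q^2\rho_Q^{1-\alpha}=\frac{\Lambda n^{1-\alpha}}{\tilde C}.\tag{6}$$
Then $\sum_Q\rho_Q|Q|=n$, so some $Q$ has received at most $\rho_Q|Q|$ pulls.

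For this cube, let $r=\rho_Q^{-1/(2s)}$ and $h=D_Q\psi((\cdot-z)/r)$. The centers $z$ for which $h$ is supported inside $Q$ have volume $(1-o(1))|Q|$. Averaging over them gives a $z$ with
$$\sum_{i\le t}\psi((x_i-z)/r)^2\le(1+o(1))\rho_Q^{1-\alpha}\int\psi^2.$$
By (4) and (6), $\|h\|_t^2\le(1+\eta+o(1))n^{1-\alpha}/(\alpha\tilde C)$.

If $\|g-f-h\|\le3\eta$, then $g(z)\ge f(x^*)+4\eta$, while $g\le f(x^*)+3\eta$ outside $Q$. So the maximizer of $g$ lies in $\mathcal X_a$. Lemma 4 applies for large $t$, and $\tilde C\to C_a$ as $\eta\downarrow0$. ∎

### A.4 Proof of Lemma 3

We first prove a bound for a fixed horizon. Put $t_0=\lceil\sqrt T\rceil$, and for any function $g$ let $\bar g=t_0^{-1}\sum_{i\le t_0}g(x_i)$.

**Lemma 6.** *Fix finitely many disjoint cubes $Q\subset\mathcal X$, called cells, together with numbers $\delta_Q>0$ and $\eta>0$. For large $T$ and any algorithm obeying (1), the following holds outside an event of probability $T^{-2}$. Suppose that*
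$$\bar f-\sup_Qf\ge(1+2\eta)\delta_Q\quad\text{for every cell }Q.\tag{7}$$
*Then the cells receive $O(T^\theta)$ pulls by time $T$. Moreover, take weights $\lambda_Q\ge0$, let $W_t$ be the weighted number of pulls in the cells, and take $0=\tau_0<\dots<\tau_J=1$. Then*
$$\sum_{j=1}^J\frac{(W_{\lfloor\tau_jT\rfloor}-W_{\lfloor\tau_{j-1}T\rfloor})^2}{(\tau_j-\tau_{j-1})T}\le2\epsilon C'W_T^\alpha+o(T^{\alpha\theta}),\tag{8}$$
*where*
$$C'=\Lambda\Big(\sum_Q|Q|(\lambda_Q^{2-\alpha}\delta_Q^{-2})^{1/(1-\alpha)}\Big)^{1-\alpha}.$$
*The error terms are deterministic and do not depend on the algorithm. The exceptional event does not depend on the weights or on $(\tau_j)$.*

*Proof.* **Step 1: accuracy where the variance is small.** Let $u=1/\log T$ and $\eta_T=\varpi(u)+(\log T)^{-1/4}$. For $t\ge t_0$, the variance of $\bar g$ under $\Pi_t$ is at most $1/t_0$. Indeed, this variance depends only on the pulled points, and for fixed points the average of the first $t_0$ rewards estimates $\bar f$ with mean squared error $1/t_0$.

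By Borell–TIS and a union bound, with probability $1-o(T^{-2})$,
$$\sup_{\sigma_t\le u}|f-m_t|\le\eta_T,\qquad|\bar f-\bar m_t|\le\eta_T\qquad(t_0\le t<T).\tag{9}$$

**Step 2: the cost of a pull.** Define $v_t(x)=(\sigma_t(x)+T^{-1/4})^2$. Let $\phi_t(x)=\delta_Q^2/(2v_t(x))$ if $x$ lies in a cell $Q$ and $\sigma_t(x)\le u$. Let $\phi_t(x)=0$ otherwise.

Assume (7) and (9). Suppose the maximizer $x$ of $g=m_t+\xi$ lies in $Q$ and has $\sigma_t(x)\le u'\le u$. Since $g(x)\ge\bar g$, for large $T$,
$$\xi(x)-\bar\xi\ge(1+2\eta)\delta_Q-2\eta_T\ge(1+\eta)\delta_Q+\varpi(u).$$
By Borell–TIS, this event has probability at most
$$\exp\Big(-\frac{(1+\eta)^2\delta_Q^2}{2(u'+T^{-1/4})^2}\Big).$$
Consequently $\pi_t(\phi_t\ge z)\le ce^{-(1+\eta)^2z}$ for all $z>0$.

The nonzero values of $\phi_t$ are at least $c\log^2T$, so $\int e^{\phi_t}d\pi_t\le1+o(1)$. The Donsker–Varadhan inequality now gives
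$$\int\phi_t\,dq_t\le d_{KL}(q_t,\pi_t)+\log\int e^{\phi_t}d\pi_t\le\epsilon+o(1).$$

**Step 3: concentration.** Consider the martingale with increments
$$\Big(\phi_t(x_{t+1})-\int\phi_t\,dq_t\Big)\mathbf 1\Big\{\int\phi_t\,dq_t\le\epsilon+1\Big\},\qquad t_0\le t<T.$$
Its increments are bounded by $c\sqrt T$, and its total conditional variance is at most $cT^{3/2}$. By Freedman's (1975) inequality, it stays within $T^{7/8}$ of zero except with probability $2e^{-cT^{1/4}}$. Thus, under (7) and (9), the sum of $\phi_t(x_{t+1})$ over the steps $t\ge t_0$ in the $j$th time window is at most $(\epsilon+o(1))(\tau_j-\tau_{j-1})T$.

**Step 4: counting.** Let $n_Q$ be the number of pulls in $Q$, and let $n=\sum_Qn_Q$. Discarding observations outside $Q$ can only increase posterior variances. The chain rule for determinants and Lemma 5 therefore give
$$L_Q:=\sum_{t<T:\,x_{t+1}\in Q}\log(1+\sigma_t^2(x_{t+1}))\le\Lambda|Q|^{1-\alpha}n_Q^\alpha+o(n_Q^\alpha).$$

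Call a pull in a cell *regular* if $t\ge t_0$ and $\sigma_t(x_{t+1})\le u$. The other pulls in the cells number at most $t_0+cT^\alpha\log^2T=o(T^\theta)$. Let $V_Q$ be the sum of $v_t(x_{t+1})$ over the regular pulls in $Q$. Minkowski's inequality gives
$$\sqrt{V_Q}\le\sqrt{(1+u^2)L_Q}+\sqrt{n_Q}\,T^{-1/4}.$$
At a regular pull, $\phi_tv_t=\delta_Q^2/2$. By Cauchy–Schwarz and Step 3,
$$n\le o(T^\theta)+c\sqrt T\big(n^{\alpha/2}+\sqrt n\,T^{-1/4}\big).$$
This forces $n=O(T^\theta)$. Since $\theta-1/2<\alpha\theta$, it follows that $V_Q\le\Lambda|Q|^{1-\alpha}n_Q^\alpha+o(T^{\alpha\theta})$.

Finally, write $\lambda_Q=\sqrt{\phi_t}\,\sqrt{2\lambda_Q^2v_t/\delta_Q^2}$ at each regular pull, and apply Cauchy–Schwarz within each window. The left side of (8) is at most
$$2\epsilon\sum_Q\frac{\lambda_Q^2}{\delta_Q^2}V_Q+o(T^{\alpha\theta})\le2\epsilon\Lambda\sum_Q(\lambda_Qn_Q)^\alpha\frac{\lambda_Q^{2-\alpha}|Q|^{1-\alpha}}{\delta_Q^2}+o(T^{\alpha\theta}).$$
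Hölder's inequality gives (8). ∎

*Proof of Lemma 3.* Use dyadic partitions of the arms, with rational $\delta_Q$ and $\eta$. There are countably many such choices. By Borel–Cantelli, almost surely the conclusion of Lemma 6 holds for each choice and all large $T$. Lemma 1(a) gives $\bar f\to f(x^\circ)$.

If $x^\circ\notin\mathcal X_a$, then $f<f(x^\circ)$ on the compact set $\mathcal Z\cap\mathcal X_a$. In a fine partition of $\mathcal X_a$, the cells whose closures meet $\mathcal Z$ therefore satisfy (7) for small $\delta_Q$ and large $T$. The other cells are pulled finitely often. Hence $N_{a,T}=O(T^\theta)$.

If $x^\circ=x^*$, partition all arms $a\ne i^*$. Give each cell the weight of its arm, and choose $(1+2\eta)\delta_Q<\inf_Q\Delta$. We can make $C'$ arbitrarily close to $C(\lambda)$. Dividing (8) by $T^{\alpha\theta}$ shows that each profile satisfies
$$\sum_j\frac{(y(\tau_j)-y(\tau_{j-1}))^2}{\tau_j-\tau_{j-1}}\le2\epsilon C(\lambda)y(1)^\alpha$$
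for every partition of $[0,1]$. By F. Riesz's criterion, $y$ is absolutely continuous, and $\int y'^2$ is the supremum of these sums. ∎

### A.5 Proof of Theorem 1

We prove weighted versions of both parts. On the event $x^\circ=x^*$, Lemma 3 and Helly's selection theorem show that every sequence of horizons has a subsequence along which all $N_a$, $a\ne i^*$, have profiles.

**Upper bound.** We claim that, almost surely on $x^\circ=x^*$, for every $\lambda$,
$$L:=\liminf_{T\to\infty}W_T/T^\theta\le(2\beta\epsilon C(\lambda))^\theta.\tag{10}$$
Choose a profile $y$ with $y(1)=L$. By the definition of $L$, we have $y\ge y_0$, where $y_0(\tau)=L\tau^\theta$. Integration by parts gives
$$\int_0^1y_0'(y-y_0)'=-\int_0^1y_0''(y-y_0)\ge0.$$
The boundary term at zero vanishes because (2) implies $y(\tau)=O(\sqrt\tau)$ and $\theta>1/2$. Hence
$$2\epsilon C(\lambda)L^\alpha\ge\int y'^2\ge\int y_0'^2=\frac{L^2\theta^2}{2\theta-1}=\frac{L^2}\beta.$$
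This is (10). A coordinate vector $\lambda$ gives part (a).

**Attainment.** Part (b) is the case of the next lemma in which $w$ and $\lambda$ are the same coordinate vector.

**Lemma 7.** *Suppose an anytime agent follows $\pi_{\rm ref}$ at powers of two, and at other times boosts arm $a$ with probability $w_{a,t}$. Almost surely on the event that these probabilities converge to a probability vector $w$ on the arms $a\ne i^*$,*
$$\liminf N_{a,T}/T^\theta\ge(2\beta\epsilon C_aw_a)^\theta\qquad(a\ne i^*).$$
*If also $\lambda\cdot n(w)=C(\lambda)^\theta>0$, then $W_T/T^\theta\to(2\beta\epsilon C(\lambda))^\theta$.*

*Proof.* Lemma 1(c) applies, so $x^\circ=x^*$. For $q\ge p$, we have $d_{KL}(Ber(q),Ber(p))\le q\log(1/p)$. Boosting therefore raises a probability $p$ to at least $\min\{1,\epsilon/\log(1/p)\}$. By Lemma 2, except at powers of two,
$$N_{a,t}^{1-\alpha}q_t(\mathcal X_a)\ge2\alpha\epsilon C_aw_a-o(1).$$

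The martingale with increments $N_{a,t}^{1-\alpha}(\mathbf 1\{x_{t+1}\in\mathcal X_a\}-q_t(\mathcal X_a))$ is $o(T)$ almost surely. This follows from the martingale strong law, because Lemma 3 gives $\sum_tN_{a,t}^{2-2\alpha}/t^2<\infty$. Each pull of $a$ increases $N_a^{2-\alpha}$ by at least $(2-\alpha)N_a^{1-\alpha}$. Hence every profile $y_a$ of $N_a$ satisfies
$$y_a(\tau')^{2-\alpha}-y_a(\tau)^{2-\alpha}\ge2\beta\epsilon C_aw_a(\tau'-\tau)\qquad(\tau\le\tau').$$
This proves the first claim. When $w_a>0$, it also gives $y_a'\ge2\alpha\epsilon C_aw_ay_a^{\alpha-1}$ almost everywhere.

Let $y=\sum_a\lambda_ay_a$. Summing over the arms with $\lambda_aw_a>0$, Hölder's inequality gives
$$C(\lambda)^\theta=\sum\lambda_a(C_aw_a)^\theta\le\Big(\sum\lambda_aC_aw_ay_a^{\alpha-1}\Big)^\theta y^{1-\theta}.$$
Thus $y'\ge2\alpha\epsilon C(\lambda)y^{\alpha-1}>0$ almost everywhere. Together with (2), this yields
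$$2\epsilon C(\lambda)y(1)^\alpha\ge\int y'^2\ge\int2\alpha\epsilon C(\lambda)y^{\alpha-1}y'=2\epsilon C(\lambda)y(1)^\alpha.$$
The differential inequality is therefore an equality almost everywhere. Integrating it gives $y(1)^{2-\alpha}=2\beta\epsilon C(\lambda)$ for every profile. ∎

### A.6 Proof of Theorem 2

Define the runs for all $T$ on one probability space, with the same $f$. We may treat the warm-up as having length $t_1\le\lceil\log T\rceil$. We first show that, for every $\eta>0$,
$$\sup_{t\ge t_1}\Pi_t(\|g-f\|>\eta)=o_P(1).\tag{11}$$
Let $E$ be the ball of radius $\eta/2$ about $m_{t_1}$. Lemma 1(c), applied to $\pi_{\rm ref}$, gives $\mathbb P(f\notin E)\to0$. The nonnegative martingale $\Pi_t(E^c)$, $t\ge t_1$, has this probability as its mean. Doob's maximal inequality proves (11).

**Part (a).** By (11) and (5), $\sup_{t\ge t_1}q_t(\Delta>2\eta)=o_P(1)$. Given $\mathcal H_t$ and $f$, the next pull has law $q_t$. Thus the fraction of the first $t_0$ pulls with $\Delta>2\eta$ is $o_P(1)$, and $\bar f\to f(x^*)$ in probability.

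Every subsequence has a further subsequence along which this convergence is almost sure. Along it, the proof of Lemma 3 applies with $J=1$. It gives $\limsup W_T/(2\epsilon T)^\theta\le C(\lambda)^\theta$ for all $\lambda\ge0$.

By Hölder duality, $C(\lambda)^\theta$ is the maximum of $\lambda\cdot n$ over
$$\mathcal K=\Big\{n\ge0:\sum_{a\ne i^*}n_a^{2-\alpha}/C_a\le1\Big\},$$
and these linear inequalities characterize $\mathcal K$ among nonnegative vectors. So every limit point of $(N_{a,T})_{a\ne i^*}/(2\epsilon T)^\theta$ lies in $\mathcal K$. This proves (a).

**Part (b): a one-sided bump.** Now $d=1$ and $1/2<s\le1$. We use the following formula of Yovits and Jackson (1955); see also Guo et al. (2005). If a stationary Gaussian process with integrable spectral density $S_0$ is observed in unit white noise on $(-\infty,0]$, then its conditional variance at zero is $(2\pi)^{-1}\int\log(1+S_0)$.

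The reciprocal of this variance is the least squared conditional Cameron–Martin norm of a function with $\psi(0)=1$. That squared norm is $(2\pi)^{-1}\int|\hat\psi|^2/S_0+\int_{-\infty}^0\psi^2$. Taking $S_0=\kappa(b^2+\omega^2)^{-s}$ and letting $b\downarrow0$ gives
$$\inf\Big\{\mathcal E(\psi)+\int_{-\infty}^0\psi^2:\ \psi\in C_c^\infty,\ \psi(0)=1\Big\}\le\frac1\Lambda.$$

For $s=1$, $\mathcal E(\psi)$ is a multiple of $\int\psi'^2$. For $s<1$, it is a multiple of $\iint|\psi(x)-\psi(x')|^2|x-x'|^{-1-2s}dx\,dx'$. In both cases, clipping $\psi$ to $[0,1]$ does not increase the functional. After clipping, take a convex combination with a small weight on $(1-|x|)_+$.

Thus, for fixed $\eta\in(0,1/4)$, there is a Lipschitz $\psi$ supported in some $[-R,R]$, with $\psi(0)=1$ and $0\le\psi<1$ elsewhere. Approximating the integral by a Riemann sum, we can choose $\psi$ and $\zeta>0$ so that
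$$\mathcal E(\psi)+\zeta\sum_{j\le0}\ \max_{|x-j\zeta|\le\zeta/2}\psi(x)^2\le\frac{1+\eta}\Lambda.\tag{12}$$

**The sweep.** After the warm-up, let $\hat\imath$ be the best arm under $m_{t_1}$, and let $\hat\Delta=\max m_{t_1}-m_{t_1}$. Prepare each arm $a\ne\hat\imath$ with $\hat w_a\ge\eta$ as follows.

1. Partition $\mathcal X_a$ into intervals $Q$ of length $1/\lceil1/\eta\rceil$, and set $D_Q=\sup_Q\hat\Delta+\eta$.
2. Define $\tilde C_a$ and $\rho_Q$ by (6), using $n=n_a:=(2(1-4\eta)\epsilon\tilde C_a\hat w_aT)^\theta$. Put $r_Q=\rho_Q^{-1/(2s)}$.
3. Divide each $Q$ into consecutive slots of length $\zeta r_Q$, and discard those within $Rr_Q$ of its ends. Give each remaining slot a quota of $\lfloor\zeta r_Q\rho_Q\rfloor$ pulls.

The quotas of arm $a$ total $(1-o_P(1))n_a$. Fill the slots from left to right. When the current slot is $B$, use
$$q_t=p_t\,\pi_t(\cdot\mid B)+(1-p_t)\,\pi_t(\cdot\mid\mathcal X_{\hat\imath}),\qquad p_t=\min\Big\{1,\frac{(1-\eta)\epsilon}{\log(1/\pi_t(B))}\Big\}.$$
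If $\pi_t(\mathcal X_{\hat\imath})<e^{-\eta\epsilon}$, or if all slots are full, follow $\pi_{\rm ref}$ instead. By convexity, $d_{KL}(q_t,\pi_t)\le(1-\eta)\epsilon+\eta\epsilon$, so (1) holds on every history.

**Duration of the sweep.** By (11), there is a sequence $\eta_T\to0$ such that, with probability tending to one, $\Pi_t(\|g-f\|>\eta_T)\le\eta_T$ for all $t\ge t_1$. We work on this event, with $T$ large depending on $f$. Then $\hat\imath=i^*$, we always have $\pi_t(\mathcal X_{\hat\imath})\ge e^{-\eta\epsilon}$, and $D_Q\ge\sup_Q\Delta+\eta/2$.

Let $z$ be the center of the current slot $B\subset Q$, and put $h=D_Q\psi((\cdot-z)/r_Q)$. Every $g$ with $\|g-f-h\|\le3\eta_T$ has its maximizer in $B$, for two reasons:

- Outside the support of $h$, we have $g\le f(x^*)+3\eta_T$, whereas $g(z)\ge f(x^*)+\eta/2-3\eta_T$.
- Inside the support but outside $B$, $h$ is below $h(z)$ by a margin that does not vanish with $T$, while the oscillation of $f$ on the support tends to zero.

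The earlier sweep pulls in the support of $h$ lie in $B$ or in slots to its left. The warm-up adds only $O(\log T)$ to $\|h\|_t^2$. Combining (4), (6), (12), and Lemma 4 gives
$$-\log\pi_t(B)\le\frac{(1+2\eta)n_a^{1-\alpha}}{2\tilde C_a},\qquad p_t\ge\underline p_a:=\frac{2(1-\eta)\epsilon\tilde C_a}{(1+2\eta)n_a^{1-\alpha}}.$$

Generate the attempts at each required pull from a separate sequence of independent uniform variables. The duration is then at most a sum of geometric variables that are independent given the warm-up, with at most $n_a$ of parameter $\underline p_a$ for each arm. The mean of this sum is at most
$$\sum_a\frac{n_a}{\underline p_a}\le\frac{(1+2\eta)(1-4\eta)}{1-\eta}T\le(1-\eta)T,$$
and its variance is $O(T^{2-\theta})$. By Chebyshev's inequality, the sweep ends before time $T$ with probability tending to one.

Finally, $\tilde C_a\to C_a$ in probability when first $T\to\infty$ and then $\eta\downarrow0$. Letting $\eta$ decrease slowly enough with $T$ proves (b). ∎

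### A.7 Proof of Theorem 3

Draw the private rewards of each arm from one fixed i.i.d. sequence, used for all $T$. The posterior mean $\hat\mu_a$ is then almost surely bounded, and it tends to $\mu_a$ as the number of pulls of $a$ grows.

The error $1-p_T^*$ is within a factor $K$ of $\max_{a\ne1}\mathbb P(\mathcal N(0,1)>z_a)$, where
$$z_a=\frac{\hat\mu_1-\hat\mu_a}{\sqrt{1/(N_{1,T}+1)+1/(N_{a,T}+1)}}.$$
Whenever $N_{a,T}=O(T^\theta)$ for all $a\ne i^*$, Gaussian tail bounds therefore give
$$R_T=G\big((N_{a,T}/T^\theta)_{a\ne i^*}\big)+o(1).\tag{13}$$
This includes the case of a bounded count, in which both sides tend to zero.

Appendix B provides $\lambda\ge0$ with $G(n)\le\Gamma^*\lambda\cdot n$ for all $n\ge0$, and with $\lambda\cdot n(w^*)=C(\lambda)^\theta=1$. Part (a) follows from (10) and (13).

For (b), Lemma 1(c) shows that all plug-in estimates converge. By Appendix B, the boosting probabilities converge to $w^*$. The first claim of Lemma 7 gives $\liminf R_T\ge(2\beta\epsilon)^\theta\Gamma^*$. Its second claim, with the same $\lambda$, gives the matching bound on $\limsup R_T$.

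For (c), the upper bound follows from Theorem 2(a) and (13), by passing to almost surely convergent subsequences. For attainment, apply Theorem 2(b) to the plug-in solution of (3) at the end of the warm-up. This solution converges to $w^*$ by Lemma 1(c). ∎

## B Properties of Problem (3)

The function $G$ is continuous, concave, nondecreasing, and homogeneous of degree one on the nonnegative orthant. The vectors $n(w)$ are exactly the points of $\mathcal K$ with $\sum_an_a^{2-\alpha}/C_a=1$. Hence $\Gamma^*=\max_{\mathcal K}G>0$.

Suppose there were two maximizers. Since $2-\alpha>1$, their midpoint would satisfy the constraint strictly. Scaling it up would increase $G$, a contradiction. So $w^*$ is unique. By Berge's maximum theorem, it depends continuously on the constants $C_a$ and the private gaps.

The convex sets $\mathcal K$ and $\{G>\Gamma^*\}$ are disjoint, so a hyperplane separates them. The second set is closed under increasing any coordinate, so the normal $\lambda$ is nonnegative. Normalize it so that $\lambda\cdot n\le1$ on $\mathcal K$ and $\lambda\cdot n\ge1$ on $\{G>\Gamma^*\}$. Homogeneity gives $G(n)\le\Gamma^*\lambda\cdot n$ for all $n\ge0$. Evaluating at $n(w^*)$ yields
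$$1\le\lambda\cdot n(w^*)\le\max_{n\in\mathcal K}\lambda\cdot n=C(\lambda)^\theta\le1,$$
as required.
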